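# Asynchronous ADMM for Distributed Non-Convex Optimization: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex problems on large networks, such as power grids, can be solved region by region with an asynchronous Alternating Direction Method of Multipliers (ADMM). A theorem of Guo, Hug and Tonguz states that, under bounded delay and explicit conditions on two parameters, the iterates are bounded and accumulate at KKT points. We give a short proof of this theorem. The idea is to record each local update when it starts instead of when it finishes. Every local update then becomes an ordinary ADMM step, and every message is at most one update old, so a counting argument replaces the analysis of outdated variables. The proof reaches the stated constants, which the original argument misses by a factor of two. It also shows that the proximal parameter need only grow linearly with the delay, rather than quadratically.

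## 1. Introduction

A large power grid is operated by regions, and tasks such as Optimal Power Flow couple each region only to those next to it. ADMM exploits this structure by assigning one worker to each region, but in its synchronous form it moves at the pace of the slowest worker. Guo, Hug and Tonguz [1] proposed an asynchronous version without a master node. Their main result [1, Theorem 1] is its convergence to the set of KKT points for non-convex problems.

The difficulty is that the boundary values used by a worker change while it computes. In [1], each update is recorded when it finishes. The outdated values then enter both the primal and the dual estimate. They are separated out by two tuned applications of Young's inequality, and are controlled by a further lemma that expands them into sums of past increments.

In this paper we keep the Augmented Lagrangian as the measure of progress, but evaluate it as if each worker had obtained its result at the moment it started. The primal and dual steps then involve no delay and are handled by one identity. The only error left is that a worker's last message lacks the update in progress. That update has already lowered the Lagrangian, and it remains to count how many times the old message is used. The outdated terms in the worker estimate, the tuned inequalities and the delay lemma are no longer needed.

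Section 2 reviews earlier work. Sections 3 and 4 describe the problem and the algorithm. The theorem is stated in Section 5 and proved in Section 6. Section 7 uses a small example to explain the factor of two, and Section 8 concludes.

## 2. Related Works

The bounded-delay model goes back to the partially asynchronous algorithms of [2]. For synchronous non-convex ADMM, descent of the Augmented Lagrangian, with dual steps bounded by primal steps, is the method of [3] and [4]. Our one-step estimate, Lemma 1(a), is of this standard kind. Its compact form corresponds to the Douglas–Rachford estimate of Themelis and Patrinos [5]. We prove it in full.

We know of no proof of the present theorem other than that in [1]; the companion paper [6] defers the proof. The closest argument is that of Chang, Hong, Liao and Wang [7] for a star network. It has the same descent lemma with outdated terms, the same delay lemma and the same quadratic dependence on the delay. Other asynchronous splitting methods for non-convex problems [8, 9] use linearized updates or a probabilistic model of the schedule.

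Comparing an asynchronous method with a virtual sequence is not our idea. It is the perturbed iterate technique for stochastic gradient methods of Mania et al. [10], refined by Leblond, Pedregosa and Lacoste-Julien [11]. Mishchenko, Bach, Even and Woodworth [12] use the fact that the virtual and true sequences differ by at most one pending gradient per worker. Our contribution is to apply this device to ADMM, advancing the workers' variables but not the boundary variables, together with the count that yields the stated constants.

## 3. Synchronous Distributed ADMM

The workers $k=1,\dots,K$ are the vertices of a graph with edge set $\mathcal T$. Each edge $e=\{k,l\}$ carries one boundary vector $z_e=z_{k,l}=z_{l,k}$, and $z_k$ stacks the vectors on the edges at $k$. We write $\|z\|^2=\sum_{e}\|z_e\|^2$. The problem is

$$
\underset{x,z}{\text{minimize}}\ \ \sum_k F_k(x_k)\qquad\text{subject to}\quad A_kx_k=z_k\quad\forall k. \tag{1}
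$$

Here $F_k$ equals a smooth function $f_k$ on a set $\mathcal X_k$ and is $+\infty$ elsewhere, and $\mathcal X=\prod_k\mathcal X_k$. The multiplier $\lambda_k$ has one block $\lambda_{k,l}$ for each edge at $k$. The KKT conditions are

$$
-A_k^\top\lambda_k\in\partial F_k(x_k),\qquad A_kx_k=z_k,\qquad \lambda_{k,l}+\lambda_{l,k}=0 \tag{2}
$$

for all workers and edges, where $\partial$ is the general (limiting) subdifferential. We use two of its basic properties [13, Theorem 10.1 and Proposition 8.7]:

- If $x$ is a local minimizer of $F+h$ with $h$ smooth, then $-\nabla h(x)\in\partial F(x)$.
- If $d^i\in\partial F(x^i)$ and $(x^i,F(x^i),d^i)\to(x,F(x),d)$, then $d\in\partial F(x)$.

For $\rho>0$, the Augmented Lagrangian is $L(x,z,\lambda)=\sum_kL_k(x_k,z_k,\lambda_k)$, where

$$
L_k(x_k,z_k,\lambda_k)=F_k(x_k)+\langle\lambda_k,A_kx_k-z_k\rangle+\frac\rho2\|A_kx_k-z_k\|^2 .
$$

Synchronous ADMM minimizes $L$ in $x$, takes a dual step, and minimizes $L$ in $z$. The last step needs from worker $k$ only its *message*

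$$
s_k=\lambda_k+\rho A_kx_k ,
$$

whose blocks we denote by $s_{k,l}$.

## 4. Asynchronous Distributed ADMM

As in [1], we analyze the algorithm in its global form [1, Algorithm 2]. Let $\mathcal A_\nu$ be the set of workers that finish an update at iteration $\nu\ge0$. Such an update started at an iteration $\bar\nu_k<\nu$ and *reads* the value $z_k^{\bar\nu_k+1}$. For $k\in\mathcal A_\nu$,

$$
x_k^{\nu+1}\ \text{ is a local minimizer of }\ L_k(\,\cdot\,,z_k^{\bar\nu_k+1},\lambda_k^\nu), \tag{3}
$$

$$
\lambda_k^{\nu+1}=\lambda_k^\nu+\rho\,\big(A_kx_k^{\nu+1}-z_k^{\bar\nu_k+1}\big). \tag{4}
$$

The other workers keep their values. Some edges are then *refreshed*, with proximal parameter $\alpha$, by

$$
z_{k,l}^{\nu+1}=\frac{s_{k,l}^{\nu+1}+s_{l,k}^{\nu+1}+\alpha z_{k,l}^\nu}{2\rho+\alpha}, \tag{5}
$$

and the other edges keep their values. The initial point may be arbitrary. The schedule obeys two rules, which appear in [1] just before its equation (12) and just after its equation (14).

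- **(R1)** A worker runs one update at a time: if $k\in\mathcal A_\nu$, then $k\notin\mathcal A_j$ for $\bar\nu_k<j<\nu$.
- **(R2)** An edge is refreshed whenever one of its ends finishes an update. It may also be refreshed at other iterations, as happens in [1] when a message arrives.

By (3) and (4), every update ends with

$$
-A_k^\top\lambda_k^{\nu+1}\in\partial F_k(x_k^{\nu+1}), \tag{6}
$$

and this relation persists until the worker's next update finishes.

## 5. Convergence Analysis

The assumptions are those of [1], with the same numbering.

**Assumption 1.** There is an integer $\omega\ge1$ such that, for every $\nu>0$, each worker belongs to $\mathcal A_\nu\cup\dots\cup\mathcal A_{\max\{\nu-\omega+1,0\}}$.

**Definition 1 (Restricted prox-regularity [4]).** A function $F$ is *restricted prox-regular* if, for each $D>0$ and each bounded $T\subseteq\operatorname{dom}F$, some $\gamma>0$ satisfies

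$$
F(y)+\frac\gamma2\|y-x\|^2\ge F(x)+\langle d,y-x\rangle
$$

for all $x,y\in T$ and all $d\in\partial F(x)$ with $\|d\|\le D$.

**Assumption 2.** The set $\mathcal X$ is a compact smooth manifold. For some $M_2>1$, any two iterates $x_k,x_k'$ of a worker satisfy
$$
M_2^{-1}\|A_k(x_k-x_k')\|\le\|x_k-x_k'\|\le M_2\|A_k(x_k-x_k')\| .
$$

**Assumption 3.** The functions $F_k$ are restricted prox-regular and have $M_1$-Lipschitz subgradients.

Since $\partial F_k$ is set-valued, the Lipschitz condition needs an interpretation. We require only what is used in [1]: the subgradients $d,d'$ given by (6) at two successive outputs $x_k,x_k'$ satisfy $\|d-d'\|\le M_1\|x_k-x_k'\|$.

**Assumption 4.** Every update (3) returns a local minimizer in $\mathcal X_k$.

**Assumption 5.** Each $A_kA_k^\top$ is invertible. We put $B_k=(A_kA_k^\top)^{-1}A_k$ and $C=\max_k\|B_k\|^2$, in the spectral norm.

**Assumption 6.** The multipliers $\lambda^\nu$ are bounded, and $L(x^\nu,z^\nu,\lambda^\nu)$ is finite when $x^\nu\in\mathcal X$.

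Throughout, $\gamma$ is a constant from Definition 1 that serves every $F_k$, with $T=\mathcal X_k$ and $D$ a bound on the vectors $A_k^\top\lambda_k^\nu$. We abbreviate

$$
M=\sqrt C\,M_1M_2,\qquad c=\frac{\rho-\gamma M_2^2}{2}-\frac{M^2}{\rho},\qquad \tau=\omega-1,\qquad m=\min\{\tau,2\}.
$$

**Theorem 1.** *Let Assumptions 1 to 6 hold, and let*

$$
\begin{aligned}
\rho&>(\gamma+CM_1^2)M_2^2+\sqrt{(\gamma+CM_1^2)^2M_2^4+4CM_1^2M_2^2},\\
\alpha&>\frac{(2\rho M_2^4+1)(\omega-1)^2}{2}-\rho .
\end{aligned} \tag{7}
$$

*Then the sequence $(x^\nu,z^\nu,\lambda^\nu)$ generated by (3)–(5) is bounded, and each of its limit points satisfies the KKT conditions (2). The same holds if (7) is replaced by the weaker condition*

$$
c>0,\qquad 4c\,(\rho+\alpha)>(\rho+M)^2\,m\tau . \tag{8}
$$

With (7), this is Theorem 1 of [1]. To see that (7) implies (8), note that the first line of (7) places $\rho$ beyond the positive root of $t^2-2(\gamma M_2^2+M^2)t-4M^2$. This says that $4c>\rho+2M^2$. The second line gives $\rho+\alpha>(\rho+\frac12)\tau^2$. Finally, $(\rho+2M^2)(\rho+\frac12)\ge(\rho+M)^2$ by the Cauchy–Schwarz inequality, and $\tau^2\ge m\tau$.

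The same calculation shows that, for $\rho$ as in (7), it suffices to take $\alpha>(2\rho+1)(\omega-1)-\rho$.

## 6. Proof of Theorem 1

We need one lemma about single steps. It involves no delays and is verified in the Appendix by expanding squares.

**Lemma 1.** *Let Assumptions 2 to 6 hold.*

*(a) Suppose that an update of worker $k$, other than its first, reads $z_k$ and takes $(x_k,\lambda_k)$ to $(x_k^+,\lambda_k^+)$. With $u=A_k(x_k^+-x_k)$,*

$$
\|\lambda_k^+-\lambda_k\|\le M\|u\|,\qquad L_k(x_k^+,z_k,\lambda_k^+)-L_k(x_k,z_k,\lambda_k)\le-c\|u\|^2 .
$$

*(b) Let $\tilde x\in\mathcal X$ and $\tilde\lambda$ be arbitrary, with messages $\tilde s_k=\tilde\lambda_k+\rho A_k\tilde x_k$. With $\delta^j=z^{j+1}-z^j$,*

$$
L(\tilde x,z^{j+1},\tilde\lambda)-L(\tilde x,z^j,\tilde\lambda)=-(\rho+\alpha)\|\delta^j\|^2-\sum_k\langle\tilde s_k-s_k^{j+1},\delta_k^j\rangle .
$$

**Proof of Theorem 1.** Assume (8). Then $\rho+\alpha>0$, so $q=\alpha/(2\rho+\alpha)$ satisfies $|q|<1$. The sequences $x^\nu$ and $\lambda^\nu$ are bounded by assumption. A refresh multiplies $z_e$ by $q$ and adds a bounded vector, so $z^\nu$ is bounded too.

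*Step 1: record each update when it starts.* Consider an update of worker $k$, other than its first, that reads $z_k^r$ and finishes at iteration $\nu\ge r$. Call $k$ *busy* at the iterations $r,\dots,\nu-1$. By (R1) the worker finishes nothing at these iterations, so by Assumption 1 there are at most $\tau$ of them. Set

$$
(\tilde x_k^{j+1},\tilde\lambda_k^{j+1})=(x_k^{\nu+1},\lambda_k^{\nu+1})\qquad(r\le j<\nu).
$$

Do this for all such updates, and let $(\tilde x_k,\tilde\lambda_k)$ agree with $(x_k,\lambda_k)$ at all other indices. This virtual sequence makes the same updates as the true one, but makes each at the iteration $r$ where the value it reads is current.

Put $u_k^j=A_k(\tilde x_k^{j+1}-\tilde x_k^j)$ and $\varepsilon_k^j=\tilde s_k^{j+1}-s_k^{j+1}$. The error $\varepsilon_k^j$ vanishes unless $k$ is busy at $j$. In that case it is the change of message caused by the single update in progress, so Lemma 1(a) gives

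$$
\|\varepsilon_k^j\|\le(\rho+M)\|u_k^r\|. \tag{9}
$$

All first updates are finished by iteration $\omega$. For $j>\omega$, the values $\tilde L^j=L(\tilde x^j,z^j,\tilde\lambda^j)$ are therefore bounded, and the two parts of Lemma 1 give

$$
\tilde L^{j+1}-\tilde L^j\le-c\sum_k\|u_k^j\|^2-(\rho+\alpha)\|\delta^j\|^2-\sum_{k\text{ busy at }j}\langle\varepsilon_k^j,\delta_k^j\rangle. \tag{10}
$$

*Step 2: count.* Fix $n$, and let $U^2=\sum_{j\le n}\sum_k\|u_k^j\|^2$ and $Z^2=\sum_{j\le n}\|\delta^j\|^2$. Write $\sum'$ for the sum over the pairs $(j,k)$ with $j\le n$ and $k$ busy at $j$. Then

$$
{\sum}'\|\varepsilon_k^j\|^2\le\tau(\rho+M)^2U^2,\qquad {\sum}'\|\delta_k^j\|^2\le mZ^2. \tag{11}
$$

The first bound follows from (9), since each update is counted at most $\tau$ times. The second sum counts each $\|\delta_e^j\|^2$ once for every busy end of $e$. This proves the second bound for $\tau\ge2$, and also for $\tau=0$, when no worker is ever busy.

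Let $\tau=1$, and suppose that both ends of $e$ are busy at $j$. By Assumption 1 both finished at $j-1$. Hence $\|\delta_e^{j-1}\|^2$ is not counted at all, and by (R2) the edge was refreshed at $j-1$. A refresh at $j$ uses the same two messages, so $\delta_e^j$ is either $0$ or $q\delta_e^{j-1}$. We may thus bound the second copy of $\|\delta_e^j\|^2$ by the uncounted term $\|\delta_e^{j-1}\|^2$. This proves (11).

Now sum (10) and apply the Cauchy–Schwarz inequality with (11):

$$
cU^2+(\rho+\alpha)Z^2-(\rho+M)\sqrt{m\tau}\;UZ\le\text{const}.
$$

The constant absorbs the terms with $j\le\omega$ and does not depend on $n$. Condition (8) says that the left side is a positive definite form in $(U,Z)$. Hence $U$ and $Z$ stay bounded as $n\to\infty$, so $u_k^j\to0$ and $\delta^j\to0$.

*Step 3: pass to the limit.* Let $w^\nu=(x^\nu,z^\nu,\lambda^\nu)$. The true and virtual sequences make the same updates, so Assumption 2 and Lemma 1(a) now give $w^{\nu+1}-w^\nu\to0$. If $w^{\nu_i}\to w^\star$, the limit is therefore unchanged when the $\nu_i$ are shifted by bounded amounts.

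Given $k$, use Assumption 1 to shift them so that $k\in\mathcal A_{\nu_i}$. The value read by this update is at most $\tau$ iterations old, and by (R2) every edge at $k$ is refreshed. In the limit, (4) becomes $A_kx_k^\star=z_k^\star$. Since this holds for every $k$, the limit of (5) reduces to $\lambda_{k,l}^\star+\lambda_{l,k}^\star=0$. Finally, $F_k$ is continuous on the compact set $\mathcal X_k$, so (6) gives $-A_k^\top\lambda_k^\star\in\partial F_k(x_k^\star)$. These are the conditions (2). ∎

**Remark.** The listing of Algorithm 2 in [1] could also be read as refreshing only those edges at a finishing worker on which a message has arrived. The proof covers this reading too, provided that each edge is refreshed at bounded intervals. A refreshed edge then has at most one busy end, so the second bound in (11) is immediate. To pass to the limit in (5), shift the $\nu_i$ to iterations at which the given edge is refreshed.

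## 7. Application: A Two-Worker Problem

The delay lemma of [1] has the constant $2(\omega-1)^2$, where the factor 2 reflects the two ends of an edge. It is inserted into [1, (23)] without this factor. Once the factor is restored, that argument requires twice the lower bound on $\rho+\alpha$ stated in (7).

The argument uses (R1) only through its consequence $\nu-\omega\le\bar\nu_k<\nu$. The following example shows that this is not enough to reach (7).

Take two workers joined by one edge, with $A_k=1$ and $F_k(x)=-x^2/2$ on $[-6,6]$. We may take $\gamma=M_1=C=1$ and $M_2=1.01$. For $\omega=2$ and $\rho=\alpha=5$, the right sides of (7) are below $4.92$ and $0.71$, so (7) holds.

Let both workers finish at every iteration, with $\bar\nu_k=\nu-2$. This respects the delay bound but violates (R1). For equal workers and interior iterates, (3)–(5) become

$$
\lambda^{\nu+1}=x^{\nu+1},\qquad \lambda^{\nu+1}-\lambda^\nu=5(x^{\nu+1}-z^{\nu-1}),\qquad 15z^{\nu+1}=12x^{\nu+1}+5z^\nu. \tag{12}
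$$

These equations have the periodic solution

$$
x^\nu=\lambda^\nu=5(-1)^\nu,\qquad z^\nu=3(-1)^\nu ,
$$

whose two limit points are infeasible. Neither proof depends on the initial values, so we may start on this orbit.

Rule (R2) cannot simply be dropped either. Let both workers finish only at even iterations, again with $\bar\nu_k=\nu-2$, and refresh the edge only at odd iterations. Then (R1) holds with $\omega=2$, but the even-indexed iterates obey (12). Some information on the timing of refreshes, such as that used for $\tau=1$ in Step 2, is therefore needed.

## 8. Conclusions and Future Works

Recording each update when it starts reduces the convergence theorem of [1] to two delay-free calculations and a count. The argument proves the theorem with its stated constants, and under a condition that is linear in the delay.

Like [1], we assume bounded multipliers and work in the global model, where the two ends of an edge share one boundary variable. It would be useful to derive the bound on the multipliers from the problem data, and to treat implementations in which the two ends hold different copies of that variable.

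## Appendix A. Proof of Lemma 1

(a) Drop the index $k$ and put $v=\lambda^+-\lambda$. Both $(x,\lambda)$ and $(x^+,\lambda^+)$ satisfy (6). Assumptions 5, 3 and 2 give

$$
\|v\|=\|BA^\top v\|\le\sqrt C\,M_1\|x^+-x\|\le M\|u\| .
$$

By (4), the residual $Ax-z$ moves from $v/\rho-u$ to $v/\rho$. Substituting these two values, we find that $L_k$ changes by exactly

$$
\Big[F(x^+)-F(x)+\langle\lambda^+,u\rangle\Big]-\frac\rho2\|u\|^2+\frac1\rho\|v\|^2 .
$$

By Definition 1 at $x^+$ with $d=-A^\top\lambda^+$, the bracket is at most $\frac\gamma2\|x^+-x\|^2\le\frac{\gamma M_2^2}{2}\|u\|^2$. The change is therefore at most $-c\|u\|^2$.

(b) The terms of $L(\tilde x,z,\tilde\lambda)$ that involve the edge $e=\{k,l\}$ are $\rho\|z_e\|^2-\langle\tilde s_{k,l}+\tilde s_{l,k},z_e\rangle$. They change by

$$
-\rho\|\delta_e^j\|^2+\big\langle 2\rho z_e^{j+1}-\tilde s_{k,l}-\tilde s_{l,k},\ \delta_e^j\big\rangle .
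$$

If $e$ is not refreshed, then $\delta_e^j=0$. Otherwise (5) gives $2\rho z_e^{j+1}=s_{k,l}^{j+1}+s_{l,k}^{j+1}-\alpha\delta_e^j$. Substituting and summing over the edges proves the identity. ∎
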